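# LangDAug Revisited: A Short Proof of the Rademacher Bound by Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiwary, Bhattacharyya and Prathosh (2025) introduced Langevin data augmentation (LangDAug). Their main theorem bounds the Rademacher complexity of an associated class of generalized linear models (GLMs) in terms of the rank of the second-moment matrix of the data. Their proof treats the score term of the regularizer as an error to be estimated. We observe that this term can be evaluated by one integration by parts, and that it has the favourable sign. The theorem then follows in a few lines. The argument needs no bound on the parameters or on the Fisher information. It also removes the smallest singular value from the constant, so the bound stays finite for rank-deficient data. The printed statement leaves some hypotheses implicit. We make them explicit and show by examples that they cannot be dropped.

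## 1. Introduction

Data augmentation is often analysed in two stages. One first expands the augmented risk to identify a regularizer. One then bounds the complexity of the models on which that regularizer is small. Tiwary et al. (2025) carry this out for LangDAug, which adds Langevin iterates to the training set. Their main result, Theorem 4.3, states that a class $\mathcal W_\gamma$ of regularized GLMs satisfies

$$
\mathrm{Rad}(\mathcal W_\gamma,\mathcal D)\le C\sqrt{\frac{\operatorname{rank}\Sigma}{k}},\qquad C=\Big(\frac\gamma\rho\Big)^{1/2}\vee\Big(\frac{\gamma}{\rho\sigma}\Big)^{1/4}. \tag{1}
$$

Here $k$ is the sample size, $\Sigma=\mathbb E[xx^T]$, $\sigma$ is the smallest singular value of $\Sigma$, and $\rho$ is a retentiveness constant.

The original proof controls the score term through six inequalities and two auxiliary constants, and absorbs the loss into the retentiveness assumption. It then passes to a Euclidean ball, which introduces $\sigma$, and finally replaces a trace by a rank. For the score of the data, all of these steps can be avoided. Our contributions are:

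1. We prove the theorem with one integration by parts, one scalar inequality and one second-moment computation. The proof, in Appendix A.3, uses no lemma of the original paper and no earlier complexity bound.
2. The same proof gives a constant independent of $\sigma$. This matters because (1) is infinite exactly when the rank is below the ambient dimension.
3. We derive the companion results, namely the expansion of the augmented risk and the generalization bound, with corrections where needed.

## 2. Related Works

### 2.1. Augmentation as Regularization

Bishop (1995) studies input noise through a second-order expansion, and Grandvalet et al. (1997) examine when such expansions are valid. For GLMs, Wager et al. (2013) show that additive noise gives, to second order, the penalty $\|\theta\|^2$ times the mean curvature of the log-partition function. Arora et al. (2021) introduce a retentiveness condition and obtain rank-dependent bounds for dropout. Zhang et al. (2021, Theorem 3.4) adapt this approach to Mixup for GLMs. Steps 2 and 3 of our proof follow their whitening argument, which we write out in full.

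### 2.2. Integration by Parts against a Score

The identity we use is Stein's (Stein, 1981), in the form for general densities that underlies score matching (Hyvärinen, 2005). Kozyra and Reinert (2026) apply the corresponding Stein operator to a predictor to build a regularizer. Our contribution is to apply this classical identity to $\mathcal W_\gamma$, whose constraint then reduces to the additive-noise penalty of Wager et al. We know of no proof of (1) other than the original one.

## 3. Proposed Methodology

### 3.1. Problem Setup and Method Overview

Let $x\in\mathbb R^d$ have finite second-moment matrix $\Sigma\neq0$, with rank $r$, largest eigenvalue $\lambda$ and range $V$. Then $x\in V$ almost surely. Let $A:\mathbb R\to\mathbb R$ be a twice differentiable log-partition function, so that $A''\ge0$, and let $s=\nabla\log p$ be a score. For $\theta\in\Theta\subseteq\mathbb R^d$ put

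$$
a(\theta)=\mathbb E A''(\theta^Tx),\qquad t(\theta)=\theta^T\Sigma\theta,
$$

$$
Q(\theta)=\|\theta\|^2a(\theta)-\mathbb E\big[A'(\theta^Tx)\,\theta^Ts(x)\big].
$$

For $\gamma>0$, the class of Tiwary et al. is

$$
\mathcal W_\gamma=\{x\mapsto\theta^Tx:\ \theta\in\Theta,\ Q(\theta)\le\gamma\}.
$$

Membership presupposes that both expectations in $Q$ are finite, and we take the class to be nonempty. For an i.i.d. sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$ and independent uniform signs $\xi_i$,

$$
\mathrm{Rad}(\mathcal W_\gamma,\mathcal D)=\mathbb E_\xi\sup_{f\in\mathcal W_\gamma}\frac1k\sum_{i=1}^k\xi_if(x_i).
$$

The idea is clearest when $V=\mathbb R^d$. Since $sp=\nabla p$, integration by parts shows that the two contributions to $Q$ are equal, so $Q=2\|\theta\|^2a$. Retentiveness turns $Q\le\gamma$ into a bound on $t=\mathbb E(\theta^Tx)^2$. Thus $\mathcal W_\gamma$ lies in an $L^2$ ball of an $r$-dimensional space of functions.

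### 3.2. The Hypotheses

Tiwary et al. do not define "$\rho$-retentive". There are two natural readings, and we cover both.

**(H1) The standard reading.** The field $s$ is the score of the data: $x$ has a weakly differentiable density $p$ on $V$, and $\nabla p=sp$. Moreover, for some $\rho>0$,

$$
a(\theta)\ge\rho\min\{1,t(\theta)\}\qquad(\theta\in\Theta). \tag{2}
$$

Zhang et al. (2021), whose analysis Tiwary et al. follow, define retentiveness by $a^2\ge\rho\min\{1,t\}$ with $\rho\le1/2$. Their condition implies (2), since $\sqrt m\ge m$ on $[0,1]$.

**(H2) The inequality used in the original proof.** The field $s$ is arbitrary, with $(\mathbb E\|s\|^2)^{1/2}\le\kappa_1$. For some $\rho>0$, every $\theta\in\Theta$ satisfies $\|\theta\|\ge\kappa_2>0$ and

$$
a(\theta)-\frac{\kappa_1}{\kappa_2}\big(\mathbb E A'(\theta^Tx)^2\big)^{1/2}\ge\rho\min\{1,t(\theta)\}. \tag{3}
$$

The original declares $\kappa_1,\kappa_2$ as bounds on the squared quantities, but uses them as written here.

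Two further conventions are implicit at the end of the original proof. It averages over $\mathcal D$, and it uses $\operatorname{Tr}\Sigma\le r$, which amounts to reading "bounded singular values" as $\lambda\le1$. We also average over $\mathcal D$, but we allow every $\lambda$. Section 5.1 shows that (1) is false if either convention is dropped.

## 4. Theoretical Analysis

**Analysis Overview.** We keep the numbering of Tiwary et al. Theorem 4.1 and Corollary 4.2 explain where $Q$ comes from. Theorem 4.3 is the main result, and its proof is independent of them. Corollary 4.4 converts it into a generalization bound. All proofs are in Appendix A.

**Notations.** For a loss $\ell$, let $\mathcal L$ be the population risk and $\mathcal L^{\rm std}$ the empirical risk. With $\varepsilon\sim\mathcal N(0,I)$, define

$$
\tilde x_i=x_i-\tfrac{\beta^2}{2}s(x_i)+\beta\varepsilon,\qquad
\mathcal L^{\rm aug}=\frac1k\sum_i\mathbb E_\varepsilon\,\ell(\theta,(\tilde x_i,y_i)).
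$$

**Theorem 4.1.** *Let $\ell(\theta,(x,y))=h(f_\theta(x))-yf_\theta(x)$, with $h$ and $f_\theta$ twice differentiable. Fix $\theta$ and $\mathcal D$, and suppose $\mathcal L^{\rm aug}$ is finite for some step size $\beta_0>0$. Then, as $\beta\to0$,*

$$
\mathcal L^{\rm aug}=\mathcal L^{\rm std}+\frac{\beta^2}{2k}\sum_i\Big[h''(f_\theta)\|\nabla f_\theta\|^2+(h'(f_\theta)-y_i)\big(\Delta f_\theta-s^T\nabla f_\theta\big)\Big](x_i)+o(\beta^2).
$$

The printed version omits the factor $1/2$ and the remainder, although both occur in its proof. Both are needed. Take $d=k=1$, $f_\theta(x)=x$, $x_1=y_1=s(0)=0$ and $h(\tau)=\tau^2+\tau^4$. Then $\mathcal L^{\rm aug}=\beta^2+3\beta^4$, whereas the printed formula gives $2\beta^2$.

**Corollary 4.2.** *For the GLM loss $A(\theta^Tx)-y\theta^Tx$, the second-order term is*

$$
\frac{\beta^2}{2k}\sum_i\Big[A''(\theta^Tx_i)\|\theta\|^2-A'(\theta^Tx_i)\theta^Ts(x_i)+y_i\theta^Ts(x_i)\Big].
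$$

Tiwary et al. keep only the label-free part, whose mean is $\beta^2Q(\theta)/2$. We use their class unchanged.

**Theorem 4.3.** *Assume (H1) or (H2), and put $\eta=\lambda\gamma/\rho$. Then*

$$
\mathbb E_{\mathcal D}\,\mathrm{Rad}(\mathcal W_\gamma,\mathcal D)\le C_*\sqrt{\frac rk},\qquad C_*=\eta^{1/2}\vee\eta^{1/4}.
$$

*Under (H1), $\eta$ may be replaced by $\eta/2$.*

Since $\sigma\le\lambda$, we have

$$
C_*=\sqrt\lambda\,\Big[\Big(\frac\gamma\rho\Big)^{1/2}\vee\Big(\frac\gamma{\rho\lambda}\Big)^{1/4}\Big]\le\sqrt\lambda\,C.
$$

For $\lambda\le1$ we therefore recover (1) with its original constant. This holds whether $\sigma$ denotes the smallest singular value or the smallest nonzero one.

**Corollary 4.4.** *Assume also that $A$ is $L_A$-Lipschitz, that $|y|\le Y$, and that the inputs and $\Theta$ are bounded. Let $B$ be the length of an interval containing all values of the GLM loss. With probability at least $1-\delta$, every member of $\mathcal W_\gamma$ satisfies*

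$$
\mathcal L\le\mathcal L^{\rm std}+2(L_A+Y)\,C_*\sqrt{\frac rk}+B\sqrt{\frac{\log(1/\delta)}{2k}}.
$$

This gives the original corollary with $L=1+Y/L_A$.

## 5. Examples

### 5.1. Sharpness and Normalization

Let $A(\tau)=\tau^2/2$, $x\sim\mathcal N(0,\lambda I_d)$ with $\lambda\ge1$, and $\gamma=2$. Let $\Theta$ be the unit ball. Then $a=1$ and $Q=2\|\theta\|^2$, so every $\theta\in\Theta$ is admissible and

$$
\mathbb E_{\mathcal D}\,\mathrm{Rad}(\mathcal W_\gamma,\mathcal D)=\sqrt{\lambda/k}\;\mathbb E\|\varepsilon\|.
$$

With $\rho=1$, the (H1) form of Theorem 4.3 gives $\sqrt{\lambda d/k}$. The ratio tends to $1$ as $d\to\infty$, so its leading constant is optimal.

The example is also retentive in the sense of Zhang et al. with $\rho=1/2$, and then $C=2$. Hence (1) fails for large $\lambda$. For $d=k=\lambda=1$, the unaveraged complexity is $|x_1|$, which exceeds $2$ with positive probability. Hence the average over $\mathcal D$ is needed too.

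### 5.2. Densities with Jumps

Let $A(\tau)=\tau^2/2$, $\Theta=\{\pm24\}$ and $p(x)=\frac32x^2$ on $[-1,1]$. The pointwise score is $s(x)=2/x$, with $\mathbb Es^2=12$, and $\Sigma=3/5$. Condition (2) holds with $\rho=1/2$, but $Q(\theta)=-\theta^2$. The complexity is therefore positive and independent of $\gamma$, while the right side of (1) tends to $0$ with $\gamma$. So weak differentiability in (H1), which excludes the jumps at $\pm1$, cannot be dropped.

With the squared constants $\kappa_1=12$ and $\kappa_2=24^2$, the left side of (3) would be $1-\frac12\sqrt{3/5}>\frac12$. So the constants in (H2) must be the unsquared ones.

### 5.3. Comparing the Two Hypotheses

Suppose $s$ is the score of the data and $V=\mathbb R^d$. Identity (5) below and Cauchy–Schwarz give

$$
\|\theta\|^2a=-\mathbb E[A'(\theta^Tx)\theta^Ts]\le\kappa_1\|\theta\|\big(\mathbb EA'(\theta^Tx)^2\big)^{1/2}.
$$

The left side of (3) is then at most $0$, so (H2) never holds in this setting. Estimating the score term in absolute value cancels the entire curvature term.

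In contrast, (2) is mild. For logistic regression with $\|\theta\|\le R$, Markov's inequality gives $|\theta^Tx|\le R\sqrt{2\lambda}$ with probability at least $1/2$. Thus (2) holds with $\rho=\frac12A''(R\sqrt{2\lambda})$.

## 6. Conclusion

For the score of the data, the constraint defining the LangDAug class is a curvature-weighted ridge penalty. Recognizing this reduces the Rademacher bound to a short computation and removes its dependence on the smallest singular value.

**Limitations.** Like the original, the theorem concerns a population constraint derived from one step, and it gives no guarantee on unseen domains. We have also kept the drift $-\frac{\beta^2}{2}s$ of the original analysis. A Langevin step targeting the data density has the opposite sign, and for that step (5) shows that the analogue of $Q$ vanishes when $V=\mathbb R^d$. Fields other than the data score are covered only through (H2).

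## References

- Arora, R., Bartlett, P., Mianjy, P., and Srebro, N. Dropout: Explicit forms and capacity control. *ICML*, 2021. arXiv:2003.03397.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3, 2002.
- Bishop, C. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 1995.
- Grandvalet, Y., Canu, S., and Boucheron, S. Noise injection: Theoretical prospects. *Neural Computation* 9, 1997.
- Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
- Kozyra, M. and Reinert, G. TASER: Task-aware Stein regularisation for geometry-driven smoothness. arXiv:2605.30601, 2026.
- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.
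- Tiwary, P., Bhattacharyya, K., and Prathosh A.P. LangDAug: Langevin data augmentation for multi-source domain generalization in medical image segmentation. *ICML*, 2025. arXiv:2505.19659.
- Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. *NeurIPS*, 2013. arXiv:1307.1493.
- Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., and Zou, J. How does Mixup help with robustness and generalization? *ICLR*, 2021. arXiv:2010.04819.

## A. Proof of Theoretical Results

### A.1. Proof of Theorem 4.1

Fix $i$. Put $F(v)=\ell(\theta,(x_i+v,y_i))$, $b=s(x_i)/2$ and $v_\beta=\beta\varepsilon-\beta^2b$. Let $e(v)=o(\|v\|^2)$ be the remainder in the second-order Taylor expansion of $F$ at $0$. Since $\mathbb Ev_\beta=-\beta^2b$ and $\mathbb Ev_\beta v_\beta^T=\beta^2I+\beta^4bb^T$,

$$
\mathbb EF(v_\beta)=F(0)+\tfrac{\beta^2}{2}\big(\Delta F(0)-s(x_i)^T\nabla F(0)\big)+O(\beta^4)+\mathbb Ee(v_\beta).
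$$

Given $\omega>0$, choose $c>0$ such that $|e(v)|\le\omega\|v\|^2$ for $\|v\|\le c$. The density of $v_\beta$ is

$$
(2\pi\beta^2)^{-d/2}\exp\Big(-\frac{\|v\|^2}{2\beta^2}-b^Tv-\frac{\beta^2\|b\|^2}{2}\Big).
$$

On $\|v\|>c$, its ratio to the density of $v_{\beta_0}$ is uniformly $O(\beta^{-d}\exp(-c^2/(2\beta^2)))=o(\beta^2)$. Hence

$$
\mathbb E|e(v_\beta)|\le\omega\,\mathbb E\|v_\beta\|^2+o(\beta^2)\,\mathbb E|e(v_{\beta_0})|.
$$

The last expectation is finite by hypothesis and $\omega$ is arbitrary, so $\mathbb Ee(v_\beta)=o(\beta^2)$. Now substitute $\nabla F=(h'-y_i)\nabla f_\theta$ and $\Delta F=h''\|\nabla f_\theta\|^2+(h'-y_i)\Delta f_\theta$, and average over $i$. ∎

### A.2. Proof of Corollary 4.2

Take $h=A$ and $f_\theta(x)=\theta^Tx$, so that $\nabla f_\theta=\theta$ and $\Delta f_\theta=0$. ∎

### A.3. Proof of Theorem 4.3

Let $\theta$ define a member of $\mathcal W_\gamma$, and let $u$ be its orthogonal projection onto $V$.

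**Step 1: the score term.** We claim that

$$
Q\ge\rho\,\|\theta\|^2\min\{1,t\}. \tag{4}
$$

Under (H1), integration by parts in the direction $u$ gives

$$
-\mathbb E\big[A'(\theta^Tx)\theta^Ts\big]=-\int_VA'(\theta^Tx)\,\partial_up\,dx=\|u\|^2\int_VA''(\theta^Tx)\,p\,dx. \tag{5}
$$

So $Q=(\|\theta\|^2+\|u\|^2)\,a$, and (4) follows from (2).

To see that (5) has no boundary term, assume $u\ne0$ and let $g_M$ be $A'$ clipped to $[-M,M]$. This function is locally absolutely continuous, because $A'$ is monotone and everywhere differentiable. The product $g_M(\theta^Tx)p$ is integrable, and its derivative along $u$ is dominated by the integrable function $(\|u\|^2A''+|A'\theta^Ts|)p$. The product therefore vanishes at both ends of almost every line parallel to $u$, so its derivative integrates to zero. Dominated convergence as $M\to\infty$ gives (5).

Under (H2), the claim is the original Cauchy–Schwarz estimate. The score term is at most $\kappa_1\|\theta\|(\mathbb EA'^2)^{1/2}\le\frac{\kappa_1}{\kappa_2}\|\theta\|^2(\mathbb EA'^2)^{1/2}$ in absolute value, so (3) gives (4).

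**Step 2: the radius.** Since $t\le\lambda\|\theta\|^2$ and $Q\le\gamma$, inequality (4) gives $\min\{t,t^2\}\le\eta$. That is,

$$
\|\Sigma^{1/2}\theta\|=\sqrt t\le C_*.
$$

Under (H1) we may also use $t\le\lambda\|u\|^2$, which gives $Q\ge2ta/\lambda$ and replaces $\eta$ by $\eta/2$.

**Step 3: the second moment.** Put $z_i=(\Sigma^\dagger)^{1/2}x_i$, where $\Sigma^\dagger$ is the pseudoinverse. Since $x_i\in V$, we have $\theta^Tx_i=(\Sigma^{1/2}\theta)^Tz_i$. Also $\mathbb E\|z_i\|^2=\operatorname{Tr}(\Sigma^\dagger\Sigma)=r$. By Cauchy–Schwarz and the orthogonality of the signs,

$$
\mathbb E_{\mathcal D}\,\mathrm{Rad}(\mathcal W_\gamma,\mathcal D)\le\frac{C_*}{k}\Big(\mathbb E\Big\|\sum_i\xi_iz_i\Big\|^2\Big)^{1/2}=C_*\sqrt{\frac rk}.\qquad∎
$$

### A.4. Proof of Corollary 4.4

We use two standard facts (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7; see also Bartlett and Mendelson, 2002).

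1. Let $\mathcal G$ be a class of functions with values in an interval of length $B$. With probability at least $1-\delta$, the mean of every $g\in\mathcal G$ exceeds its sample mean by at most $2\,\mathbb E_{\mathcal D}\mathrm{Rad}(\mathcal G,\mathcal D)+B\sqrt{\log(1/\delta)/(2k)}$.
2. Composing the value at each sample point with a $K$-Lipschitz map, which may depend on the point, multiplies the empirical Rademacher complexity by at most $K$.

The maps $\tau\mapsto A(\tau)-y_i\tau$ are $(L_A+Y)$-Lipschitz. Apply both facts to the loss class and insert Theorem 4.3. ∎
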